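# Minimax Rates for Model-based Statistical Depth of Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-based depth of Zhao, Xu, Yang and Wu ranks curves by a weighted version of the reproducing kernel Hilbert space (RKHS) norm of their covariance operator. Their main theorem shows that the truncated plug-in estimator of the squared norm converges uniformly at some polynomial rate. We find the optimal rates in the same loss. Under their hypotheses, with eigenvalue decay exponent $\beta$ and weight exponent $\alpha$, the sharp worst-case exponent is $\min\{1/2,\,2\alpha/(3\beta+2)\}$. For regular weights and Gaussian-type tails, we determine the minimax rate for each weight sequence up to a constant factor, and show that the plug-in estimator attains it without any truncation. For polynomial weights the error is at most of order $n^{-\min\{1/2,2\alpha\}}$, whatever the value of $\beta$. Finally, the depth of a new curve can be estimated at the optimal rate $n^{-1/2}$, even for weights under which the norm can be uniformly estimated only at a logarithmic rate.

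## 1 Introduction

A statistical depth orders observations from the center of a distribution outward (Tukey 1975). For vectors, the Mahalanobis distance gives such an ordering. Its analogue for curves is the RKHS norm of the covariance kernel, which is typically infinite on sample paths. Zhao et al. (2019) made it finite by weighting the $p$-th standardized principal component with a square-summable sequence $a_p$. They defined the depth of a curve as the probability that a random curve has a modified norm at least as large.

Their Theorem 1 bounds the uniform error of the plug-in squared norm by $Cn^{-\kappa}$ for some $\kappa>0$. The result has three limitations: 1) the exponent delivered by the proof is small, tends to zero as the eigenvalues decay faster, and has no matching lower bound; 2) fewer than $n^{1/6}$ components are retained; 3) one of the two families of weights proposed in that paper is not covered.

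This paper removes these limitations.

1. Under the original hypotheses, we obtain a strictly larger exponent and prove that it cannot be improved.
2. For regular weights, which include both proposed families, and under a tail condition, we find the exact minimax rate. It is attained by keeping all $n-1$ sample components.
3. In the same setting, a fully data-driven estimator of the depth of a new curve has mean squared error of the optimal order $1/n$.

### 1.1 Related work on functional depth

Galeano et al. (2015) defined a functional Mahalanobis distance by spectral cutoff. Berrendero et al. (2020) used a ridge penalty, and Zozoulenko et al. (2024) gave convergence rates for the regularized norm. In those works the regularization makes the target a bounded quadratic form. Here the form may be unbounded, and its weights depend on the ranks of the eigenvalues. Uniform consistency results for other depths appear in Wynne and Nagy (2025), Yeon et al. (2025) and Gnettner et al. (2026). We know of no earlier improvement of the rate of Zhao et al. (2019), and of no lower bound for their problem.

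Our proofs use several existing ideas. Relative perturbation bounds for sample covariance operators were developed by Mas and Ruymgaart (2015) and Jirak and Wahl (2018). Decomposing a function by scales to linearize it at an operator is standard (Aleksandrov and Peller 2016), and Koltchinskii (2017) applied this to covariance estimation. Entrywise multiples of sample covariance matrices were studied by Levina and Vershynin (2012). The fact that a long spectral tail keeps the smallest sample eigenvalue large is known from work on overfitting (Tsigler and Bartlett 2020; Cheng et al. 2024). Ranking a score in a held-out sample is the device of split conformal prediction (Lei et al. 2015).

Section 2 defines the depth and its estimators, and Section 3 states the results. Section 4 works out examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Depth Induced by the Modified RKHS Norm

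### 2.1 Definitions

Let $X,X_1,X_2,\dots$ be i.i.d. zero-mean random elements of $L^2[0,1]$. Their covariance operator is $K=\sum_p\lambda_p\phi_p\otimes\phi_p$, with $\lambda_1>\lambda_2>\dots>0$. The standardized scores of $X$ are $\xi_p=\langle X,\phi_p\rangle/\sqrt{\lambda_p}$.

**Definition 1 (Zhao et al. 2019).** For a square-summable sequence $(a_p)$, the squared modified norm and the depth of $f$ are
$$Q(f)=\sum_{p\ge1}\frac{a_p^2}{\lambda_p}\langle f,\phi_p\rangle^2,\qquad d(f)=\mathbb P[Q(X)\ge Q(f)].$$

Let $F$ be the distribution function of $Q(X)$. For a second sequence $(b_p)$, put $\|f\|_b^2=\sum_p b_p^2\langle f,\phi_p\rangle^2/\lambda_p$. The loss in the theorem of Zhao et al. is
$$\mathcal L(\tilde Q)=\sup_{f\in\mathcal B}|\tilde Q(f)-Q(f)|,\qquad \mathcal B=\{f:\|f\|\le1,\ \|f\|_b\le1\}.$$

### 2.2 Estimation procedure and algorithm

**Algorithm I.** (Input: the observations and an integer $M\le n-1$.)

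1. Compute $\hat K=n^{-1}\sum_{i\le n}(X_i-\bar X)\otimes(X_i-\bar X)$ and its eigenpairs $(\hat\lambda_p,\hat\phi_p)$, in decreasing order.
2. Set $\hat Q_M(f)=\sum_{p\le M}a_p^2\langle f,\hat\phi_p\rangle^2/\hat\lambda_p$, omitting terms with $\hat\lambda_p=0$.
3. To estimate the depth, use $n$ further observations and set
$$\hat d_M(f)=\frac1n\sum_{i=n+1}^{2n}\mathbf 1\{\hat Q_M(X_i)\ge\hat Q_M(f)\}.$$

Steps 1 and 2 give the norm estimator of Zhao et al. Step 3 is a split-sample form of their sample average.

## 3 Optimal Rates of Convergence

Fix $L\ge1$. Positive constants $c,C$ may change from line to line. They depend only on $L$ and the exponents in the assumptions in force, as do the constants implicit in $\asymp$ and $O(\cdot)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

### 3.1 Arbitrary weights

**Assumption 1.** For some $\beta>1$ and all $p$,
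$$L^{-1}p^{-\beta}\le\lambda_p\le Lp^{-\beta},\qquad \lambda_p-\lambda_{p+1}\ge L^{-1}p^{-\beta-1}.$$

**Assumption 2.** $\sum_pb_p^2\le L$, and $|a_p|\le b_pp^{-\alpha}$ for some $\alpha>0$ and all $p$.

These are the assumptions of Zhao et al. They impose the last inequality only for large $p$, but enlarging finitely many $b_p$ changes $\|f\|^2+\|f\|_b^2$ by a bounded factor. Their proof also uses $\mathbb E\|\hat K-K\|^2\le C/n$. We state the fourth moment condition behind this explicitly.

**Theorem 1.** *Let Assumptions 1 and 2 hold and $\mathbb E\|X\|^4\le L$. Take $M=\#\{p:\hat\lambda_p\ge n^{-\beta/(3\beta+2)}\}$. For $x\ge1$ and $n\ge n_0(x,\beta,L)$, with probability at least $1-Cx^{-2}$,*
$$\mathcal L(\hat Q_M)\le Cx^2n^{-\kappa_*},\qquad \kappa_*=\min\Big\{\frac12,\ \frac{2\alpha}{3\beta+2}\Big\}.$$

**Remark 1:** The proof of Zhao et al. ends with the bound $C(N^{-2\alpha}+\delta_n+N^{2\beta+1}n^{-1/2}\log n)$, where $\delta_n$ is their threshold and $N$ is free. This gives at best the exponent
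$$\kappa_0=\frac{\alpha}{2\alpha+2\beta+1},$$
which is always smaller than $\kappa_*$. The last line of their proof prints $2\kappa_0$. That value does not follow from the bound. By Theorem 4(a), it cannot hold uniformly over the model class when $2\alpha<\beta+1$ or $2\alpha>2\beta+1$.

### 3.2 Regular weights

The worst case in Theorem 1 combines erratic weights with heavy tails. The next two assumptions exclude these features.

**Assumption 3.**

(i) $a_p>0$, $\sum_pa_p^2\le L$, and $|\log(a_{p+1}/a_p)|\le L/p$.

(ii) For some $\zeta>0$, the sequence $\rho_p=p^{-\beta}+b_p^2$ satisfies $L^{-1}(j/k)^\beta\le\rho_k/\rho_j\le L(j/k)^\zeta$ for all $j\le k$.

**Assumption 4.** For every $N$ and every symmetric $N\times N$ matrix $A$, the vector $\xi=(\xi_1,\dots,\xi_N)^\top$ satisfies
$$\|\xi^\top A\xi-\operatorname{tr}A\|_{\psi_1}\le L\|A\|_{HS}.$$

Here $\|Y\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|Y|/t}\le2\}$. By the Hanson–Wright inequality (Rudelson and Vershynin 2013), Assumption 4 holds for independent, uniformly sub-Gaussian scores. In particular it holds for every Gaussian process. Define
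$$h_p=\frac{a_p^2}{p^{-\beta}+b_p^2},\qquad r_n=\sup_{p\ge1}\,h_p\min\{1,\sqrt{p/n}\}.$$

The following is our main result. It does not require Assumption 2.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, and let $1\le x\le c\sqrt n$. With probability at least $1-Ce^{-x}$, simultaneously for all $1\le M\le n-1$,*
$$\mathcal L(\hat Q_M)\le C\Big\{\max_{p\le M}h_p\sqrt{\frac{p+x}{n}}+\sup_{p\ge M}h_p\Big\}.$$
*In particular, on this event the untruncated estimator satisfies $\mathcal L(\hat Q_{n-1})\le C\sqrt x\,r_n$.*

**Remark 2:** Most of the eigenfunctions used by $\hat Q_{n-1}$ cannot be estimated individually. For a Gaussian process with $\lambda_p=p^{-\beta}$, exchanging $\phi_p$ and $\phi_{p+1}$ costs only $O(n/p^2)$ in Kullback–Leibler divergence. The proof therefore works with whole blocks of eigenfunctions.

**Remark 3:** If $F$ is Lipschitz, the sample depth $1-F(\hat Q_M(f))$ of Zhao et al. inherits the rates of Theorems 1 and 2, uniformly over $\mathcal B$. When $a_1a_2\ne0$, $F$ is Lipschitz if $(\xi_1,\xi_2)$ has a bounded density and is independent of the other scores. Indeed, the set $\{t<a_1^2y_1^2+a_2^2y_2^2\le t+s\}$ has area at most $\pi s/|a_1a_2|$.

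### 3.3 Depth estimation by sample average

For a curve drawn from the model, $\hat Q_{n-1}-Q$ turns out to be a common shift plus a fluctuation of order $n^{-1/2}$. The shift cancels in Step 3 of Algorithm I.

**Theorem 3.** *Let Assumptions 1, 3(i) and 4 hold, and let $F$ be $L$-Lipschitz. For $X$ independent of the sample,*
$$\mathbb E\big(\hat d_{n-1}(X)-d(X)\big)^2\le C/n.$$

### 3.4 Lower bounds

The infima below are over all estimators. We use outer probability if a loss is not measurable.

**Theorem 4.** *There is a constant $L_0(\beta)$ such that the following hold for $L\ge L_0(\beta)$ and $n\ge2$.*

*(a) For each $\alpha>0$ and each $n$, there are weights satisfying Assumption 2 for which*
$$\inf_{\tilde Q}\sup_{\mathbb P}\mathbb P[\mathcal L(\tilde Q)\ge cn^{-\kappa_*}]\ge1/4.$$
*The supremum is over the laws allowed in Theorem 1. One pair of weight sequences works for all $n$ if $n^{-\kappa_*}$ is replaced by $n^{-\kappa_*}(\log n)^{-2}$.*

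*(b) For all weights satisfying Assumption 3 with $\sup_ph_p<\infty$,*
$$\inf_{\tilde Q}\sup_{\mathbb P}\mathbb P[\mathcal L(\tilde Q)\ge cr_n]\ge1/4.$$
*The supremum is over zero-mean Gaussian laws satisfying Assumption 1.*

*(c) For all weights satisfying Assumption 3(i), over the same Gaussian class and for estimators based on $2n$ observations,*
$$\liminf_{n\to\infty}\ n\inf_{\tilde d}\sup_{\mathbb P}\mathbb E\big(\tilde d(X)-d(X)\big)^2>0.$$

## 4 Illustration of the Rates

In these examples, Assumptions 1 and 4 hold.

**Example 1 (polynomial weights).** Let $a_p=p^{-s}$ with $s>1/2$, and $b_p=p^{-(s-\alpha)}$ with $0<\alpha<s$. Then $h_p\asymp p^{-2\alpha_*}$, where $\alpha_*=\max\{\alpha,s-\beta/2\}$. The minimax rate is
$$r_n\asymp n^{-\min\{1/2,\,2\alpha_*\}}.$$
The parametric rate is thus attainable exactly when $\alpha_*\ge1/4$, with no logarithmic loss at the boundary.

**Example 2 (Brownian bridge).** Here $\beta=2$. For $a_p=1/p$, the choice suggested by Zhao et al. is $b_p=p^{-3/4}$ and $\alpha=1/4$. Their argument gives the exponent $\kappa_0=1/22$. Theorem 2 gives $1/2$.

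**Example 3 (logarithmic weights).** Let $a_p=p^{-1/2}\log^{-s}(p+1)$ with $s>1/2$. Zhao et al. propose these weights, but they violate Assumption 2 for every $\alpha>0$. With $b_p=p^{-1/2}\log^{-t}(p+1)$ and $1/2<t<s$, the minimax rate for the norm is $(\log n)^{-2(s-t)}$. Yet if $F$ is Lipschitz, Theorem 3 gives the rate $n^{-1/2}$ for the depth of a new curve.

## 5 Summary and Future Work

We have found the sharp worst-case exponent for the modified RKHS norm under its original assumptions, the minimax rate for each regular weight sequence, and a root-$n$ estimator of the depth. The last two upper bounds use Assumption 4, which excludes, for example, Laplace scores. We have not determined the weakest tail condition under which they hold. All results assume fully observed curves, and discrete noisy observations remain to be studied.

---

# Supplement

Write $E=\hat K-K$. In Appendices A–D, all operators act on the closed span of the $\phi_p$, which contains the data almost surely. We may replace $f$ by its projection onto this space.

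## A Proof of Theorem 1

Put $\nu=3\beta/2+1$, $\delta_n=n^{-\beta/(2\nu)}$ and $\eta=\|E\|$. The fourth moment bound gives $\mathbb E\|E\|_{HS}^2\le C/n$. Hence $\eta\le x/\sqrt n$ with probability at least $1-Cx^{-2}$. We work on this event.

For large $n$ we have $\eta\le\delta_n/2$. Weyl's inequality $|\hat\lambda_p-\lambda_p|\le\eta$ gives $\lambda_M\ge\delta_n/2$ and $\lambda_{M+1}\le3\delta_n/2$, so $M^\nu\asymp\sqrt n$. For $p\le M$ it also gives
$$\lambda_p/\hat\lambda_p\le3/2,\qquad |\lambda_p/\hat\lambda_p-1|\le C\eta p^\beta.$$
With a suitable choice of signs, Lemma 4.3 of Bosq (2000) gives
$$\|\hat\phi_p-\phi_p\|\le\frac{2\sqrt2\,\eta}{\min_{k\ne p}|\lambda_k-\lambda_p|}\le C\eta p^{\beta+1}.$$

For $f\in\mathcal B$, set $z_p=\langle f,\phi_p\rangle/\sqrt{\lambda_p}$ and $\tilde z_p=\langle f,\hat\phi_p\rangle/\sqrt{\lambda_p}$. For $p\le M$ we have $|\tilde z_p-z_p|\le C\eta p^\nu\le Cx$. Therefore
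$$\Big|\frac{\lambda_p}{\hat\lambda_p}\tilde z_p^2-z_p^2\Big|\le C\eta p^\nu\big(|z_p|+\eta p^\nu+z_p^2\big)\le\frac{Cx^2p^\nu}{\sqrt n}(1+z_p^2).$$
Multiply by $a_p^2\le b_p^2p^{-2\alpha}$ and sum, using $\sum_p b_p^2(1+z_p^2)\le L+1$. The omitted tail $\sum_{p>M}a_p^2z_p^2$ is at most $M^{-2\alpha}$. Thus
$$\mathcal L(\hat Q_M)\le Cx^2n^{-1/2}M^{(\nu-2\alpha)_+}+M^{-2\alpha}\le Cx^2n^{-\min\{1/2,\,\alpha/\nu\}}.\qquad\square$$

## B Three lemmas

This appendix uses only Assumptions 1, 3(i) and 4. Put
$$\epsilon_p=\sqrt{\frac{p+x}{n}},\qquad K_p=K+\lambda_pI,\qquad \hat K_p=\hat K+\lambda_pI,\qquad \Delta_p=K_p^{-1/2}EK_p^{-1/2}.$$
Let $\Gamma_N$ be the $N\times N$ matrix with entries $\langle E\phi_j,\phi_k\rangle/\sqrt{\lambda_j\lambda_k}$. The symbol $\circ$ denotes the entrywise product.

### B.1 Concentration

**Lemma 1.** *For each $N\le n$, fix a nonrandom symmetric $N\times N$ matrix $\mu^{(N)}$ with entries in $[-1,1]$. For $1\le x\le c\sqrt n$, with probability at least $1-Ce^{-x}$:*

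*(a) $\|\Delta_p\|\le C\epsilon_p$ for all $p\le n$;*

*(b) $\|\mu^{(N)}\circ\Gamma_N\|\le C\epsilon_N$ for all $N\le n$;*

*(c) $\hat\lambda_{n-1}\ge c\lambda_n$.*

*The constants do not depend on the matrices $\mu^{(N)}$.*

**Proof:** Assumption 4 with $A=uu^\top$ shows that the score vectors are sub-Gaussian: $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ with $\sigma\le C$. We also use that the unit sphere of $\mathbb R^N$ has a $1/4$-net of at most $9^N$ points, and that $\|A\|\le2\max_u|u^\top Au|$ over this net for symmetric $A$ (Vershynin 2012).

(a) Theorem 9 of Koltchinskii and Lounici (2017) gives the following. Let $Z_i$ be i.i.d. centered Hilbert space vectors with covariance $\Sigma$, and put $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Suppose every linear functional of $Z_1$ has sub-Gaussian norm at most a fixed multiple of its $L^2$ norm. Then for $t\ge1$, with probability at least $1-e^{-t}$,
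$$\Big\|\frac1n\sum_iZ_i\otimes Z_i-\Sigma\Big\|\le C\|\Sigma\|\Big(\sqrt{\frac{r+t}n}+\frac{r+t}n\Big).$$

Apply this with $t=p+x$ to $Z_i=s_i(1,Y_i)$, where $Y_i=K_p^{-1/2}X_i$ and the $s_i$ are independent random signs. The covariance $1\oplus KK_p^{-1}$ has norm $1$ and trace at most $1+p+\lambda_p^{-1}\sum_{k>p}\lambda_k\le Cp$. Reading off two blocks gives
$$\Big\|\frac1n\sum_iY_i\otimes Y_i-KK_p^{-1}\Big\|\le C\epsilon_p,\qquad\|\bar Y\|\le C\epsilon_p.\tag{1}$$
Since $\epsilon_p\le\sqrt2$, this bounds $\Delta_p$. The failure probabilities $e^{-p-x}$ sum to at most $e^{-x}$.

(b) Let $\xi^{(i)}$ be the vector of the first $N$ scores of $X_i$. Then
$$\Gamma_N=\frac1n\sum_i\big(\xi^{(i)}\xi^{(i)\top}-I\big)-\bar\xi\bar\xi^\top.$$
For a unit vector $u$, we have $u^\top[\mu^{(N)}\circ(\xi\xi^\top-I)]u=\xi^\top A\xi-\operatorname{tr}A$, where $A=\mu^{(N)}\circ uu^\top$ has $\|A\|_{HS}\le1$. Apply Bernstein's inequality with deviation parameter $4N+x$ at each point of the net. This bounds the contribution of the first term by $C\epsilon_N$, outside probability $2e^{-N-x}$.

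For the second term, (1) with $p=N$ gives
$$\|\mu^{(N)}\circ\bar\xi\bar\xi^\top\|_{HS}\le\|\bar\xi\|^2\le2\|\bar Y\|^2\le C\epsilon_N.$$
Now sum the failure probabilities over $N$.

(c) We use decoupling, as in Vershynin's (2012) treatment of matrices with independent columns. Take $N=C_0n$ for a large integer $C_0$, and consider the $n\times n$ matrix $(\langle\xi^{(i)},\xi^{(l)}\rangle)_{i,l}$. By Assumption 4 with $A=I$, all its diagonal entries are at least $3N/4$, outside probability $2ne^{-\sqrt N/(4L)}$.

Let $H$ be its off-diagonal part, and let $u\in\mathbb R^n$ be a unit vector. For a uniformly random subset $S$ of $\{1,\dots,n\}$,
$$u^\top Hu=4\,\mathbb E_S\langle Y,Y'\rangle,\qquad Y=\sum_{i\in S}u_i\xi^{(i)},\quad Y'=\sum_{i\notin S}u_i\xi^{(i)}.$$
For fixed $S$, the vectors $Y,Y'$ are independent and sub-Gaussian with parameter $\sigma$. If $G$ is an independent standard Gaussian vector in $\mathbb R^N$, then for $|s|<\sigma^{-2}$,
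$$\mathbb Ee^{s\langle Y,Y'\rangle}\le\mathbb Ee^{s^2\sigma^2\|Y'\|^2/2}=\mathbb Ee^{s\sigma\langle G,Y'\rangle}\le(1-s^2\sigma^4)^{-N/2}.$$
Jensen's and Markov's inequalities give $\mathbb P[|u^\top Hu|>N/8]\le2e^{-cN}$. So $\|H\|\le N/4$ outside probability $2\cdot9^ne^{-cN}$, which is at most $2e^{-n}$ for large $C_0$. Both failure probabilities are at most $Ce^{-x}$.

On the remaining event,
$$n^{-1}\big(\langle X_i,X_l\rangle\big)_{i,l}\succeq n^{-1}\lambda_N\big(\langle\xi^{(i)},\xi^{(l)}\rangle\big)_{i,l}\succeq c\lambda_nI.$$
Hence the $n$-th eigenvalue of $n^{-1}\sum_iX_i\otimes X_i$ is at least $c\lambda_n$. Subtracting $\bar X\otimes\bar X$ is a rank-one perturbation, so interlacing proves (c). $\square$

### B.2 Linearizing a Lipschitz function

Lipschitz functions need not be Lipschitz in operator norm. The next lemma confines this difficulty to a linear term, which Lemma 1(b) controls.

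**Lemma 2.** *Let $g$ be 1-Lipschitz and vanish outside $[-1,2]$, and let $0<\epsilon\le1$. Let $A$ be bounded and self-adjoint with $A\phi_k=t_k\phi_k$. There is a linear map $\mathcal M$ on bounded operators, depending only on $(g,\epsilon,A)$, with these properties:*

*(a) it multiplies the $(j,k)$ entry in the basis $(\phi_k)$ by a number $\mu_{jk}=\mu_{kj}\in[-1,1]$;*

*(b) $\|\mathcal M(H)\|\le C\log(e/\epsilon)\|H\|$;*

*(c) for every bounded self-adjoint $B$,*
$$\|g(B)-g(A)-\mathcal M(B-A)\|\le C\big(\epsilon+\|B-A\|^2/\epsilon\big).$$

**Proof:** Let $\pi_y(t)=y/\{\pi(t^2+y^2)\}$ be the Poisson kernel, and put $u(\cdot,y)=\pi_y*g$. Since $u_{yy}=-\pi_y'*g'=-\pi_y''*g$,
$$\|u_{yy}(\cdot,y)\|_\infty\le C\min\{y^{-1},y^{-3}\}.$$
Integration by parts gives
$$g_\epsilon:=\int_\epsilon^\infty y\,u_{yy}(\cdot,y)\,dy=u(\cdot,\epsilon)-\epsilon u_y(\cdot,\epsilon)=g*\frac{2\epsilon^3}{\pi(t^2+\epsilon^2)^2}.$$
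The last kernel is a probability density with first absolute moment $2\epsilon/\pi$. So $g_\epsilon$ is 1-Lipschitz and $\|g-g_\epsilon\|_\infty\le\epsilon$.

Put $k_y=u_{yy}(\cdot,y/2)$, so that $u_{yy}(\cdot,y)=\pi_{y/2}*k_y$. On the complexified space, let $\mathcal R_A(z)=(A-z)^{-1}$. With $z=s+iy/2$,
$$g_\epsilon(A)=\frac1{2\pi i}\int_\epsilon^\infty y\int_{\mathbb R}k_y(s)\{\mathcal R_A(z)-\mathcal R_A(\bar z)\}\,ds\,dy.\tag{2}$$
The same formula holds for $B$.

Define $\mathcal M(H)$ by replacing each $\mathcal R_A$ in (2) with $-\mathcal R_AH\mathcal R_A$. The quantity $-\{(t_j-z)(t_k-z)\}^{-1}$ is the divided difference of $t\mapsto(t-z)^{-1}$ at $t_j,t_k$. Hence $\mu_{jk}$ is the divided difference of $g_\epsilon$, read as a derivative when $t_j=t_k$. This proves (a).

The spectral theorem gives
$$\int_{\mathbb R}\|\mathcal R_A(s\pm iy/2)v\|^2ds=2\pi\|v\|^2/y,\tag{3}$$
and likewise for $B$. By Cauchy–Schwarz in $s$, we get $\|\mathcal M(H)\|\le C\|H\|\int_\epsilon^\infty\|k_y\|_\infty\,dy$. This proves (b).

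For $H=B-A$, the resolvent identity gives
$$\mathcal R_B-\mathcal R_A+\mathcal R_AH\mathcal R_A=\mathcal R_AH\mathcal R_AH\mathcal R_B.$$
Bound the middle resolvent on the right by $2/y$, and use (3) for the outer two. We obtain
$$\|g_\epsilon(B)-g_\epsilon(A)-\mathcal M(H)\|\le C\|H\|^2\int_\epsilon^\infty\frac{\|k_y\|_\infty}{y}\,dy\le\frac{C\|H\|^2}{\epsilon}.$$
Together with $\|g-g_\epsilon\|_\infty\le\epsilon$, this proves (c). $\square$

### B.3 Block estimates

We work on the event of Lemma 1. The matrices $\mu^{(N)}$ are specified in the proof of Lemma 3 and do not depend on $M$.

Choose $c_1\in(0,1/2]$ so that $\|\Delta_p\|\le1/4$ whenever $p,x\le c_1n$. We have
$$(1-\|\Delta_p\|)K_p\preceq\hat K_p\preceq(1+\|\Delta_p\|)K_p.$$
By the min–max principle,
$$K_p\preceq2\hat K_p,\qquad|\hat\lambda_p-\lambda_p|\le\lambda_p\min\{1/2,C\epsilon_p\}\qquad(p\le c_1n).\tag{4}$$
With Lemma 1(c), this gives $\hat\lambda_p\ge c\lambda_p$ for all $p\le n-1$.

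Put $w_p=a_p^2/\lambda_p$ and $\hat w_p=a_p^2/\hat\lambda_p$, so that $\hat w_p\le Cw_p$ for $p\le n-1$. Each of $a_p,\lambda_p,w_p$ changes by a bounded factor when $p$ does.

Fix a power of two $R\ge4$ such that $\lambda_k\le\lambda_{2j}/4$ whenever $k\ge Rj$. By decreasing $c$ in the condition $1\le x\le c\sqrt n$, we ensure $x\le c_1n$ and $c_1n\ge2R$. Given $M$, let $m$ be the largest power of two not exceeding $\min\{M,c_1n/(2R)\}$. Then $m\asymp M$.

Let $J,N$ range over $\{1,2,4,\dots,m\}$. For $J<m$, let $P_J$ and $\hat P_J$ project onto the spans of $\{\phi_p:J\le p<2J\}$ and $\{\hat\phi_p:J\le p<2J\}$, respectively. Set
$$P_m=I-\sum_{J<m}P_J,\qquad\hat P_m=I-\sum_{J<m}\hat P_J,\qquad T=\sum_{p<m}\big(\hat w_p\hat\phi_p\otimes\hat\phi_p-w_p\phi_p\otimes\phi_p\big).$$
By (4),
$$\|\hat P_JK_p^{1/2}\|^2\le5\lambda_J,\qquad\|P_JK_p^{1/2}\|^2\le2\lambda_J\qquad(J\le p\le c_1n).\tag{5}$$

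For a pair $(J,N)$, write $j=\min\{J,N\}$, $k=\max\{J,N\}$ and $\omega=j/k$. Call it a *boundary pair* if $k=m$ and $\omega>1/R$. There are at most $C$ boundary pairs.

**Lemma 3.** *Every pair satisfies $\|\hat P_JP_N\|\le C\omega^{\beta/2}$. Boundary pairs satisfy $\|\hat P_JTP_N\|\le Cw_m$. All other pairs satisfy*
$$\|\hat P_JTP_N\|\le C(w_j+w_k)\,\omega^{\beta/2}\epsilon_k.\tag{6}$$

**Proof:** The sample part of $T$ commutes with $\hat P_J$, and the population part commutes with $P_N$. Hence
$$\|\hat P_JTP_N\|\le C(w_J+w_N)\|\hat P_JP_N\|.\tag{7}$$
This handles boundary pairs. The first assertion is trivial when $\omega>1/R$.

*Distant blocks: $\omega\le1/R$.* We use the argument of Davis and Kahan (1970). The operator $S=\hat P_JP_N$ satisfies $\hat KS-SK=\hat P_JEP_N$. There are two cases.

- If $N\ge RJ$, then $\hat K\succeq\lambda_{2J}/2$ on the range of $\hat P_J$, and $K\preceq\lambda_{2J}/4$ on the range of $P_N$.
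- If $J\ge RN$, then $\hat K\preceq3\lambda_{2N}/8$ on the range of $\hat P_J$, and $K\succeq\lambda_{2N}$ on the range of $P_N$.

In both cases the reverse triangle inequality gives $c\lambda_j\|S\|\le\|\hat P_JEP_N\|$. Write $E=K_k^{1/2}\Delta_kK_k^{1/2}$ and use (5). Then
$$\|S\|\le C\lambda_j^{-1}\sqrt{\lambda_j\lambda_k}\,\epsilon_k\le C\omega^{\beta/2}\epsilon_k.$$
This proves the first assertion and, by (7), the bound (6).

*Nearby blocks: $\omega>1/R$ and $k<m$.* We must show that $\|\hat P_JTP_N\|\le Cw_J\epsilon_J$. Put
$$A=\lambda_JK_J^{-1},\qquad B=\lambda_J\hat K_J^{-1},\qquad t_p=\frac{\lambda_J}{\lambda_p+\lambda_J},\qquad\hat t_p=\frac{\lambda_J}{\hat\lambda_p+\lambda_J}.$$
For indices in the window $[J/R,2RJ]$, Assumptions 1 and 3(i) give
$$t_{p+1}-t_p\asymp\frac{\lambda_p-\lambda_{p+1}}{\lambda_J}\ge\frac cJ,$$
$$\frac{|w_{p+1}-w_p|}{w_J}\le C\Big(\frac1J+\frac{\lambda_p-\lambda_{p+1}}{\lambda_J}\Big)\le C(t_{p+1}-t_p).$$
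Linear interpolation therefore gives a nonrandom $C$-Lipschitz function $g$, vanishing outside $[-1,2]$, with $w_p=w_Jg(t_p)$ throughout the window.

For $J\le p<2J$, (4) gives $|\hat w_p-w_p|\le Cw_J\epsilon_J$ and $|\hat t_p-t_p|\le C\epsilon_J$. Thus $|\hat w_p-w_Jg(\hat t_p)|\le Cw_J\epsilon_J$, and
$$\|\hat P_JTP_N\|\le w_J\|\hat P_J\{g(B)-g(A)\}P_N\|+Cw_J\epsilon_J.$$

Let $\Pi$ project onto the span of $\phi_1,\dots,\phi_{2RJ}$. Repeat the argument for distant blocks with $I-\Pi$ in place of $P_N$, this time writing $E=K_J^{1/2}\Delta_JK_J^{1/2}$. It gives $\|\hat P_J(I-\Pi)\|\le C\epsilon_J$. Since $g$ is bounded and $P_N=\Pi P_N$, it remains to show
$$\|\Pi\{g(B)-g(A)\}\Pi\|\le C\epsilon_J.\tag{8}$$

After dividing $g$ by a constant, we may apply Lemma 2 with $\epsilon=\epsilon_J\le1$. Since $B=A^{1/2}(I+\Delta_J)^{-1}A^{1/2}$ and $\|A\|\le1$,
$$B-A=-A^{1/2}\Delta_JA^{1/2}+H',\qquad\|H'\|\le C\epsilon_J^2.$$
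Parts (b) and (c) of Lemma 2 yield
$$\|g(B)-g(A)+\mathcal M(A^{1/2}\Delta_JA^{1/2})\|\le C\epsilon_J.$$
The matrix of $\Pi\mathcal M(A^{1/2}\Delta_JA^{1/2})\Pi$ is $\mu^{(2RJ)}\circ\Gamma_{2RJ}$, where
$$\mu^{(2RJ)}_{pq}=\mu_{pq}\sqrt{t_p(1-t_p)\,t_q(1-t_q)}.$$
These matrices are nonrandom, symmetric, bounded entrywise by one, and independent of $M$. Use them in Lemma 1 for all powers of two $J$ with $2RJ\le c_1n$, and use zero matrices in all other dimensions. Then Lemma 1(b) proves (8). $\square$

## C Proof of Theorem 2

Put $v_p=\lambda_p/\rho_p$, so that $h_p=w_pv_p$. Assumptions 1 and 3(ii) give
$$\sum_p\frac{\langle f,\phi_p\rangle^2}{v_p}\asymp\|f\|^2+\|f\|_b^2,\qquad c\,(j/k)^{\beta-\zeta}\le\frac{v_k}{v_j}\le C\quad(j\le k).\tag{9}$$
For any $\theta>0$, the matrix $(\omega^\theta)_{J,N}$, indexed by powers of two, has row and column sums bounded in terms of $\theta$. By Schur's test it is bounded on $\ell^2$.

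Fix $f\in\mathcal B$, and set $y_N=\|P_Nf\|/\sqrt{v_N}$ and $\hat y_J=\|\hat P_Jf\|/\sqrt{v_J}$. By (9), $\sum_Ny_N^2\le C$. By Lemma 3 and (9),
$$\hat y_J\le\sum_N\|\hat P_JP_N\|\sqrt{v_N/v_J}\;y_N\le C\sum_N\omega^{\zeta/2}y_N.$$
Hence $\sum_J\hat y_J^2\le C$ as well.

Now decompose
$$\hat Q_M(f)-Q(f)=\langle Tf,f\rangle+\sum_{p=m}^M\hat w_p\langle f,\hat\phi_p\rangle^2-\sum_{p\ge m}w_p\langle f,\phi_p\rangle^2.\tag{10}$$
The last sum is at most $C\sup_{p\ge m}h_p$, by (9). Since $m\asymp M$, the middle sum is at most $Cw_mv_m\hat y_m^2\le Ch_m$. For the first term,
$$|\langle Tf,f\rangle|\le\sum_{J,N}\hat y_Jy_N\sqrt{v_Jv_N}\,\|\hat P_JTP_N\|.$$
Boundary pairs contribute at most $Ch_m$. For all other pairs, (6), (9) and $\epsilon_k\le\omega^{-1/2}\epsilon_j$ give
$$\sqrt{v_Jv_N}\,\|\hat P_JTP_N\|\le C\big(h_j\epsilon_j\,\omega^{(\beta-1)/2}+h_k\epsilon_k\,\omega^{\zeta/2}\big).$$
Both exponents are positive. By Schur's test, these pairs contribute at most $C\max_{p\le m}h_p\epsilon_p$.

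Finally, $h_p\asymp h_M$ for $m\le p\le M$, so $\sup_{p\ge m}h_p\le C\sup_{p\ge M}h_p$. This proves the first claim. The second follows from $p+x\le2px$. $\square$

## D Proof of Theorem 3

Take $M=n-1$, so that $m\asymp n$. Write $\hat Q=\hat Q_M$ and $\hat d=\hat d_M$.

*Step 1: a Hilbert–Schmidt bound.* The difference $\hat Q(X)-Q(X)$ is the quadratic form in the scores of $X$ defined by the trace-class operator
$$\Omega=K^{1/2}\Big(\sum_{p\le M}\hat w_p\hat\phi_p\otimes\hat\phi_p\Big)K^{1/2}-\sum_pa_p^2\,\phi_p\otimes\phi_p.$$
We claim that, on the event used in Appendix B.3,
$$\|\Omega\|_{HS}\le C\sqrt{x/n}.\tag{11}$$

Assumption 3(i) gives $pa_p^2\le C\sum_{p\le q<2p}a_q^2$. Hence $a_p^2\le C/p$, and $\sum_JJa_J^2\le C$ when $J$ runs over the powers of two.

Split $\Omega$ as in (10). The last part has Hilbert–Schmidt norm $(\sum_{p\ge m}a_p^4)^{1/2}\le C/\sqrt n$. The middle part has rank at most $n$ and, by (5), operator norm at most $Cw_m\lambda_m\le C/n$. Its Hilbert–Schmidt norm is therefore at most $C/\sqrt n$.

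The first part is $\sum_{J,N}K^{1/2}\hat P_JTP_NK^{1/2}$. Since $T$ has rank at most $2m$, the boundary pairs contribute at most $C\sqrt m\,\lambda_mw_m\le C/\sqrt n$. Every other block has rank at most $j$. By (5) and (6), its Hilbert–Schmidt norm is at most
$$C\sqrt j\,\sqrt{\lambda_j\lambda_k}\,(w_j+w_k)\,\omega^{\beta/2}\epsilon_k\le C\sqrt{x/n}\,\big(ja_j^2\,\omega^{\beta-1/2}+ka_k^2\,\omega^{1/2}\big).$$
Summing over pairs gives at most $C\sqrt{x/n}\sum_JJa_J^2$. This proves (11).

*Step 2: removing the shift.* Condition on $X_1,\dots,X_n$ in this event, and let $\|\cdot\|_2$ be the conditional $L^2$ norm. Put
$$S=\hat Q(X)-\operatorname{tr}\Omega,\qquad V=F(Q(X)).$$
Then $V$ is uniform on $[0,1]$ and $d(X)=1-V$. Apply Assumption 4 to finite sections of $\Omega$ and use Fatou's lemma. This gives $\|S-Q(X)\|_2\le C\|\Omega\|_{HS}$. Since $F$ is Lipschitz,
$$\eta:=\|F(S)-V\|_2\le C\sqrt{x/n}.$$

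*Step 3: comparing ranks.* Let $G$ be the conditional distribution function of $S$. With $U_0$ an independent uniform variable, put
$$U=G(S-)+U_0\{G(S)-G(S-)\}.$$
Then $U$ is uniform and $S=G^{-1}(U)$ almost surely (Rüschendorf 2009). So $F(S)$ is a nondecreasing function of $U$. The monotone coupling minimizes the $L^2$ distance between two real random variables with given laws. Therefore
$$\|F(S)-U\|_2\le\|F(S)-V\|_2=\eta.$$

Given $S$, the variable $U$ is uniform on a possibly degenerate interval with left endpoint $G(S-)$. Thus
$$\mathbb E[(U-G(S-))^2\mid S]=4\operatorname{Var}(U\mid S)\le4\,\mathbb E[(U-F(S))^2\mid S].$$
The triangle inequality now gives $\|G(S-)-V\|_2\le4\eta$.

Given $X$ as well, $\hat d(X)$ is a binomial proportion with mean $1-G(S-)$. So the mean squared error, conditional on $X_1,\dots,X_n$, is at most $16\eta^2+1/(4n)\le Cx/n$. This holds with probability at least $1-Ce^{-x}$ for each $1\le x\le c\sqrt n$, and the error never exceeds one. Integrating over $x$ gives the bound $C/n+Ce^{-c\sqrt n}\le C/n$. $\square$

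## E Proof of Theorem 4

We use two standard testing bounds (Tsybakov 2009, Chapter 2). Suppose the targets under several laws are pairwise at distance at least $2s$ in a common pseudometric. Then every estimator has error at least $s$ with probability at least $1/4$ under one of these laws, in either of the following cases.

- (Le Cam) There are two laws, and the Kullback–Leibler divergence between the samples is at most $1/2$.
- (Fano) There are $\mathcal N\ge16$ laws, and each sample has divergence at most $\frac14\log\mathcal N$ from a common reference law.

Fix an orthonormal basis $(e_p)$. Every law below belongs to the relevant class when $L\ge L_0(\beta)$.

**A parametric pair.** Let $\mathbb P_0$ be Gaussian with eigenpairs $(p^{-\beta},e_p)$. Let $\mathbb P_1$ differ only in having $\lambda_1=1+\theta$, where $\theta=n^{-1/2}$. The divergence per observation is at most $\theta^2/4$. The function $e_1/\sqrt{1+b_1^2}$ belongs to $\mathcal B$ under both laws, and its two values of $Q$ differ by $h_1\theta/(1+\theta)$. Le Cam's bound gives a lower bound of
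$$c\,h_1/\sqrt n.\tag{12}$$

**Part (a).** If $\kappa_*=1/2$, use (12) with $a_1=b_1=1$ and all other weights zero.

Otherwise, take an integer $p\ge n^{1/(3\beta+2)}$ and weights with $0<b_p\le1$, $b_{p+1}=0$ and $a_k=b_kk^{-\alpha}$ for all $k$. Let $\lambda_k=k^{-\beta}$. On the span of $e_p,e_{p+1}$, let $\Sigma_0=\operatorname{diag}(\lambda_p,\lambda_{p+1})$. Let $\Sigma_1$ be its rotation through an angle $\vartheta$ with $\sin\vartheta=c_2\sqrt{\lambda_p}$, where $0<c_2\le1$.

Under hypothesis $i\in\{0,1\}$, give these two coordinates the law
$$(1-q)\delta_0+q\,N(0,\Sigma_i/q),\qquad q=\lambda_p^2.$$
This law has covariance $\Sigma_i$, and the fourth moment of its norm is at most $8$. Let the remaining coordinates be independent Gaussians with variances $\lambda_k$. The divergence between the samples is
$$nq\,\sin^2\vartheta\,\frac{(\lambda_p-\lambda_{p+1})^2}{2\lambda_p\lambda_{p+1}}\le Cc_2^2\,np^{-3\beta-2}\le\frac12$$
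for small $c_2$.

Take $f=e_{p+1}$. Under hypothesis 0, $\|f\|_b^2=Q(f)=0$. Under hypothesis 1, $\|f\|_b^2=c_2^2b_p^2\le1$ and $Q(f)=c_2^2b_p^2p^{-2\alpha}$. So Le Cam's bound gives the lower bound $cb_p^2p^{-2\alpha}$.

For the first claim, take $p=\lceil n^{1/(3\beta+2)}\rceil$, $b_p=1$, and all other $b_k=0$. For the second, put $b_k=1/\ell$ when $k=4^{\ell-1}$, $\ell\ge1$, and $b_k=0$ otherwise. Then take $p$ to be the least power of four with $p\ge n^{1/(3\beta+2)}$.

**Part (b).** It suffices to prove the lower bound $ch_p\min\{1,\sqrt{p/n}\}$ for each $p$, with $c$ independent of $p$. Put $D=\lfloor p/(8L)\rfloor$. If $D<32$, then $p\le C$ and $h_p\asymp h_1$, so (12) applies.

Suppose $D\ge32$. Let $K_0$ have eigenvectors $e_k$, with $\lambda_k=2k^{-\beta}$ for $k\le p$ and $\lambda_k=k^{-\beta}$ for $k>p$. By Assumption 3(i),
$$w_k/w_p\ge2e^{-2LD/p}\ge3/2\qquad(p<k\le p+D).\tag{13}$$

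By the Varshamov–Gilbert bound, the span of $e_{p+1},\dots,e_{p+D}$ contains at least $2^{D/8}$ unit vectors at pairwise distance at least $1/2$. For each such $u$, let $O_u$ rotate $e_p$ toward $u$ through the angle $\vartheta=c_3\min\{1,\sqrt{p/n}\}$, fixing the orthogonal complement of $e_p$ and $u$. Consider the Gaussian laws with covariances $O_uK_0O_u^\top$.

Let $\mathcal V$ be the span of $e_p,\dots,e_{p+D}$. All eigenvalues on $\mathcal V$ are comparable to $\lambda_p$, and $\|O_u-I\|_{HS}\le\sqrt2\vartheta$. Hence each sample has divergence from the sample with covariance $K_0$ at most
$$Cn\lambda_p^{-2}\|O_uK_0O_u^\top-K_0\|_{HS}^2\le Cn\vartheta^2\le Cc_3^2p.$$
Fano's condition therefore holds for small $c_3$.

On $\mathcal V$, the target form has matrix $W_u=O_uW_0O_u^\top$, where $W_0=\operatorname{diag}(w_p,\dots,w_{p+D})$. Expanding the rotation gives
$$W_ue_p=w_pe_p+\vartheta(w_pI-W_0)u+O(\vartheta^2w_p).$$
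By (13), for $u\ne u'$ and small $c_3$,
$$\|W_u-W_{u'}\|\ge\vartheta w_p/4-C\vartheta^2w_p\ge\vartheta w_p/8.$$
By (9), the ball $\{f\in\mathcal V:\|f\|^2\le cv_p\}$ lies in $\mathcal B$ under every hypothesis. In the supremum distance over this ball, the targets are separated by at least $c\vartheta w_pv_p=c\vartheta h_p$. Fano's bound proves (b).

**Part (c).** Use the parametric pair, for which $2n$ observations have divergence at most $1/2$. Both laws have the same absolutely continuous $F$. With $\xi_1=\langle X,e_1\rangle$,
$$Q_1(X)=Q_0(X)-a_1^2\xi_1^2\,\theta/(1+\theta).$$
Under $\mathbb P_0$, the derivative $F'(Q_0(X))$ exists and is positive almost surely. By Fatou's lemma,
$$\liminf_{n\to\infty}\,n\|d_1-d_0\|_{L^2(\mathbb P_0)}^2\ge\mathbb E_0\big[F'(Q_0(X))^2a_1^4\xi_1^4\big]>0.$$
Apply Le Cam's bound in $L^2(\mathbb P_0)$. Since $d\mathbb P_1/d\mathbb P_0\ge2^{-1/2}$, squared error in $L^2(\mathbb P_1)$ is at least $2^{-1/2}$ times squared error in $L^2(\mathbb P_0)$. This proves (c). $\square$
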